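\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\be{\boldsymbol{\varepsilon}}
\def\bbeta{\boldsymbol{\beta}}
\def\bxi{\boldsymbol{\xi}}
\def\bet{\boldsymbol{\eta}}
\def\bsig{\boldsymbol{\sigma}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bTheta{\boldsymbol{\Theta}}
\def\E{{\rm E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Minimax estimating equations and the effective size of a time-evolving cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

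\begin{abstract}
\noindent We study how accurately regression parameters can be estimated from an evolving cluster of $m$ units, when the conditional correlation within the cluster may change at every occasion, subject only to a lower bound $c$ on its eigenvalues. For Gaussian autoregressive clusters we obtain the exact asymptotic minimax risk over all estimators, as the cluster size and the number of occasions increase at arbitrary rates. It equals the risk for $\kappa$ independent units, where $\kappa$ is explicit and, for fixed $c,$ $\kappa\sim 2c(1-c)^{-1}\log m.$ The usual working correlations, already in the first-order model, guarantee only the accuracy of a bounded number of units. The minimax risk is attained, simultaneously for all linear combinations of the parameters, by an exactly unbiased root of a martingale estimating equation. With one parameter, this equation keeps only the units whose covariates are largest in absolute value.
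\end{abstract}
\end{frontmatter}

\section{Introduction}

Networks of sensors, regional surveillance systems and portfolios of assets all produce a group of dependent time series which are observed together. It is often easier to model each series, given the past, than to describe how the series move jointly, and the joint behaviour may itself change over time (see e.g. \cite{engle02}).

Dumitrescu and Schiopu-Kratina \cite{DSK} adapted the estimating equations of \cite{liang-zeger86} to such data. They specify the conditional mean and variance of each unit of a cluster ${\bf y}_i,$ and leave the conditional correlation matrix $\bar{\bf R}_i$ unspecified. This matrix may depend on the occasion $i$ and on the whole past, and their condition $(H')$ only keeps its eigenvalues away from zero. They show that an estimating function is asymptotically optimal, in the sense of \cite{heyde97}, when its working correlation $\cR_i$ satisfies $\cR_i-\bar{\bf R}_i\to{\bf 0},$ and they construct such a sequence when $\bar{\bf R}_i$ is constant. Their running example is the autoregressive cluster
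$${\bf y}_i=\beta_1{\bf y}_{i-1}+\ldots+\beta_p{\bf y}_{i-p}+\be_i.$$
With Gaussian errors and a constant correlation, a cluster of $m$ units has the same Fisher information about $\bbeta$ as $m$ independent units.

We ask how many independent units the cluster is guaranteed to be worth when the correlation is free to evolve, and which equation delivers that guarantee. Let $c\in(0,1)$ be the lower bound on the eigenvalues and let $\xi$ be a standard normal variable. The answer is
\begin{equation}
\kappa=m\,P(|\xi|>t),\quad\mbox{where $t>0$ solves}\quad\frac{c}{1-c}\,t=m\,\E(|\xi|-t)_+.\label{kappa}
\end{equation}
More precisely, if $\bGamma$ is the information per occasion in a single unit, then the local minimax mean squared error for ${\bf u}^T\bbeta,$ based on $n$ occasions, is asymptotic to ${\bf u}^T\bGamma^{-1}{\bf u}/(n\kappa)$ as $n,m\to\infty.$ For fixed $c,$
$$\kappa\sim\frac{2c}{1-c}\log m.$$
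Thus the guaranteed information is unbounded in the cluster size, but grows only logarithmically. The least favourable correlation acts as a random slope, common to the cluster, which averaging over units does not remove. Its size is limited by the known variances of the units with the largest covariates, and the eigenvalue condition forces these covariates to be of order $\sqrt{\log m}.$

Two other rates are familiar from the literature on panel data. Under general dependence among units one works at the rate $\sqrt n$ \cite{driscoll-kraay98}, and pooling the units by least squares may bring little or no gain \cite{phillips-sul03,andrews05}. If the dependence is due to finitely many factors whose loadings do not change over time, the rate $\sqrt{nm}$ is available \cite{moon-weidner17}. We are not aware of an earlier result giving the rate $\sqrt{n\log m},$ or of a minimax constant for a cluster with freely evolving correlation. The closest work concerns linear estimation at a single occasion, and is discussed in Section \ref{single}.

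The model is stated in Section \ref{model}, and Section \ref{single} treats a single occasion. In Section \ref{construct} we define the estimating equation, and Theorem \ref{general} bounds the covariance of its root for general stochastic covariates. The main result is Theorem \ref{main} of Section \ref{optimal}, which gives matching upper and lower bounds for the autoregressive cluster. Section \ref{compare} contains a comparison with the usual working correlations. One longer proof is given in the Appendix.

\section{Model assumptions}
\label{model}

Let $\{\cF_i\}$ be a filtration, which may include unobserved variables. We observe $\cF_i$-measurable vectors ${\bf y}_i\in\mathbb{R}^m$ and $\cF_{i-1}$-measurable $m\times p$ matrices ${\bf X}_i,$ such that
\begin{equation}
{\bf y}_i={\bf X}_i\bbeta+\be_i.\label{lin}
\end{equation}
Inequalities between symmetric matrices refer to the positive semidefinite order. For a given $c\in(0,1),$ put $s=c/(1-c)$ and
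$$\cC=\{{\bf R}={\bf R}^T\ |\ R_{jj}=1\mbox{ for all }j\le m,\ {\bf R}\ge c{\bf I}\}.$$
This set is compact and convex. Throughout, we assume that
\begin{eqnarray*}
(G)&&\mbox{given }\cF_{i-1},\mbox{ the vector }\be_i\mbox{ has distribution }N_m({\bf 0},\bar{\bf R}_i),\\
(H_c)&&\bar{\bf R}_i\mbox{ is }\cF_{i-1}\mbox{-measurable and belongs to }\cC.
\end{eqnarray*}
This is the Gaussian case of the model in \cite{DSK}, with the identity link, and $(H_c)$ is their condition $(H')$ with its constant made explicit.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^1$ and maximum norms of a vector, $\|\cdot\|_F$ for the Frobenius norm, and ${\bf e}_1,{\bf e}_2,\ldots$ for the coordinate vectors.

\begin{example}\label{AR}
{\rm (The autoregressive cluster.) Let ${\bf y}_i={\bf 0}$ for $i\le-p,$ and let \eqref{lin} hold for $i\ge1-p,$ with ${\bf X}_i=({\bf y}_{i-1},\ldots,{\bf y}_{i-p}).$ The data are ${\bf y}_{1-p},\ldots,{\bf y}_n.$ The parameter lies in a compact set $\cT$ on which $1-\sum_{l=1}^p\beta_lz^l\ne0$ for $|z|\le1.$ Let $\cP_{\bbeta}$ be the set of laws of the data under all filtrations and correlation processes satisfying $(G)$ and $(H_c).$ Each unit, taken alone, is the same Gaussian autoregression under all these laws.

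Write $(1-\sum_l\beta_lz^l)^{-1}=\sum_{k\ge0}b_kz^k,$ with $b_k=0$ for $k<0,$ and put ${\bf b}_k=(b_{k-1},\ldots,b_{k-p})^T.$ Then
\begin{equation}
{\bf X}_i=\sum_{k=1}^{i+p-1}\be_{i-k}{\bf b}_k^T,\label{MA}
\end{equation}
and each row of ${\bf X}_i$ is centred normal, with covariance $\bGamma_i=\sum_{k=1}^{i+p-1}{\bf b}_k{\bf b}_k^T.$ These matrices increase to a limit $\bGamma=\bGamma(\bbeta),$ which is smooth in $\bbeta.$ The matrix $({\bf b}_1,\ldots,{\bf b}_p)$ is triangular with unit diagonal. Hence there are $C<\infty$ and $\rho<1$ such that, for $\bbeta\in\cT$ and $i,k\ge1,$
\begin{equation}
\|{\bf b}_k\|\le C\rho^k,\quad C^{-1}{\bf I}\le\bGamma_i\le\bGamma\le C{\bf I},\quad\|\bGamma_i^{-1}-\bGamma^{-1}\|\le C\rho^i.\label{stable}
\end{equation}
If $\bar{\bf R}_i={\bf R}$ is constant and non-random, then $\E({\bf X}_i^T{\bf R}^{-1}{\bf X}_i)=m\bGamma_i.$}
\end{example}

\section{The special case of a single occasion}
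\label{single}

Wiens \cite{wiens24} showed that ordinary least squares is minimax among generalized least squares estimators over classes of covariances whose largest element is a multiple of the identity. The class $\cC$ has no largest element. For $c=0,$ Cocci and Plagborg-M{\o}ller \cite{cocci} observed that the worst-case standard deviation of a linear estimator is the $\ell^1$ norm of its weights, so that the best weights select a few observations. Minimax linear combination under unknown correlation has also been studied in sensor fusion (see \cite{leonardos17}). The lemma below is an elementary extension of the $\ell^1$ calculation to $c>0.$

Each ${\bf R}\in\cC$ is $c{\bf I}$ plus $1-c$ times a correlation matrix. Therefore,
$$Q({\bf w}):=\max_{{\bf R}\in\cC}{\bf w}^T{\bf R}{\bf w}=c\|{\bf w}\|^2+(1-c)\|{\bf w}\|_1^2,$$
the maximum being attained at $c{\bf I}+(1-c)\bsig\bsig^T,$ where $\bsig\in\{-1,1\}^m$ holds the signs of ${\bf w}.$ Note that $Q^{1/2}$ is a norm. The least information carried by a covariate vector ${\bf x}\in\mathbb{R}^m$ is
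$$J({\bf x})=\min_{{\bf R}\in\cC}{\bf x}^T{\bf R}^{-1}{\bf x}.$$
Let $\psi_\tau(x)={\rm sign}(x)(|x|-\tau)_+,$ applied element-wise to vectors and matrices.

\begin{lemma}\label{static}
For ${\bf x}\ne{\bf 0},$ let $\tau>0$ be the unique root of $s\tau=\|\psi_\tau({\bf x})\|_1.$ Put ${\bf w}=\psi_\tau({\bf x})/c,$ ${\bf h}=({\bf x}-c{\bf w})/\tau,$ $h'_j=(1-h_j^2)^{1/2}$ and
$${\bf R}({\bf x})=c{\bf I}+(1-c)({\bf h}{\bf h}^T+{\bf h}'{\bf h}'^T).$$
Then

$(a)$ ${\bf R}({\bf x})\in\cC,$ ${\bf R}({\bf x})^{-1}{\bf x}={\bf w}$ and $J({\bf x})={\bf x}^T{\bf R}({\bf x})^{-1}{\bf x};$

$(b)$ $J^{1/2}$ is the norm dual to $Q^{1/2};$

$(c)$ $cJ({\bf x})\le sa^2+\|\psi_a({\bf x})\|^2$ for all $a\ge0;$ in particular, $(1-c)J({\bf x})\le\|{\bf x}\|_\infty^2.$
\end{lemma}

{\bf Proof.} We have $|h_j|\le1,$ so ${\bf R}({\bf x})\in\cC.$ If $w_j\ne0,$ then $h_j={\rm sign}(w_j)$ and $h_j'=0.$ Since $(1-c)\|{\bf w}\|_1=\tau,$ this gives ${\bf R}({\bf x}){\bf w}=c{\bf w}+\tau{\bf h}={\bf x}$ and ${\bf w}^T{\bf x}=Q({\bf w}).$ For any ${\bf z}\ne{\bf 0}$ and ${\bf R}\in\cC,$ the Cauchy-Schwarz inequality yields
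$$({\bf z}^T{\bf x})^2/Q({\bf z})\le{\bf x}^T{\bf R}^{-1}{\bf x}.$$
Both sides equal $Q({\bf w})$ when ${\bf z}={\bf w}$ and ${\bf R}={\bf R}({\bf x}),$ which proves $(a)$ and $(b).$ Part $(c)$ follows from $(b)$ and
$$|{\bf z}^T{\bf x}|\le a\|{\bf z}\|_1+\|{\bf z}\|\,\|\psi_a({\bf x})\|\le Q({\bf z})^{1/2}\left[\frac{a^2}{1-c}+\frac{\|\psi_a({\bf x})\|^2}{c}\right]^{1/2}.$$
\hfill$\Box$

We define ${\bf R}({\bf 0})$ by taking ${\bf h}={\bf 0}.$ When ${\bf X}_i$ has rank $p,$ the smallest variance which can be guaranteed for a linear unbiased estimator of ${\bf u}^T\bbeta$ at occasion $i$ is
$$q_i({\bf u})=\min\{Q({\bf w})\ |\ {\bf X}_i^T{\bf w}={\bf u}\}.$$

Two difficulties remain. The minimizing weights are not linear in ${\bf u},$ so they do not come from one estimator of $\bbeta.$ Moreover, in an evolving cluster the correlation process also influences the future covariates, and hence $q_i.$ These are dealt with in Sections \ref{construct} and \ref{optimal}, respectively.

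\section{Construction and strong consistency}
\label{construct}

Suppose that ${\bf X}_i$ has rank $p$ for $i\ge1.$ Given predictable working correlations $\cR_i\in\cC,$ let
$$\bPsi_i=({\bf X}_i^T\cR_i^{-1}{\bf X}_i)^{-1},\qquad{\bf W}_i=\cR_i^{-1}{\bf X}_i\bPsi_i.$$
We use the following estimating function, and its unique root:
\begin{equation}
{\bf g}_n(\bbeta)=\sum_{i=1}^n{\bf W}_i^T({\bf y}_i-{\bf X}_i\bbeta),\qquad\widehat{\bbeta}_n=\frac1n\sum_{i=1}^n{\bf W}_i^T{\bf y}_i.\label{est}
\end{equation}
As in \cite{fama-macbeth73}, the estimator is a time average of cross-sectional regressions.

The matrices $\cR_i$ are chosen recursively. Put $\bDelta_0=\bDelta_1={\bf 0}$ and, for $i\ge2,$
$$\bDelta_i=\bDelta_{i-1}+\bTheta_i,\qquad\bTheta_i=({\bf W}_i^T{\bf y}_i-\widehat{\bbeta}_{i-1})({\bf W}_i^T{\bf y}_i-\widehat{\bbeta}_{i-1})^T-\bPsi_i.$$
Thus $\bDelta_i$ is the excess of the observed variability over that predicted by the working correlations. Let $\bDelta_i^+$ be obtained from $\bDelta_i$ by setting its negative eigenvalues to zero, and let ${\bf L}_i=\bDelta_i^+/\|\bDelta_i^+\|_F,$ with ${\bf L}_i={\bf 0}$ if $\bDelta_i^+={\bf 0}.$ We take any measurable choice of
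\begin{equation}
\cR_i\in\mathop{\rm arg\,max}_{{\bf R}\in\cC}\ \tr\left[({\bf L}_{i-1}+i^{-1/4}{\bf I})({\bf X}_i^T{\bf R}^{-1}{\bf X}_i)^{-1}\right].\label{rule}
\end{equation}
This is the least favourable correlation for the directions in which the variance has so far been underestimated. The rule, and the recursion used to analyse it, adapt Blackwell's approachability argument \cite{blackwell56}.

\begin{example}
{\rm If $p=1$ and ${\bf X}_i={\bf x}_i,$ we may take $\cR_i={\bf R}({\bf x}_i).$ With $\tau_i$ the threshold in Lemma \ref{static},
$$\widehat\beta_n=\frac1n\sum_{i=1}^n\frac{\sum_j\psi_{\tau_i}(x_{ij})y_{ij}}{\sum_j\psi_{\tau_i}(x_{ij})x_{ij}}.$$
Units with $|x_{ij}|\le\tau_i$ receive no weight at occasion $i.$}
\end{example}

We denote by ${\bf V}_n=\sum_{i=1}^n{\bf W}_i^T\bar{\bf R}_i{\bf W}_i$ the predictable quadratic variation of ${\bf g}_n$ at the true parameter.

\begin{theorem}\label{general}
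Assume $(G),$ $(H_c)$ and the following condition:
$$(D)\qquad{\bf X}_i\mbox{ has rank $p$ a.s. for }i\ge1,\mbox{ and }\ \nu^2:=\sup_{i\ge1}\E\Big[\sum_{l=1}^pq_i({\bf e}_l)\Big]^2<\infty.$$
Then the estimator defined by \eqref{est} and \eqref{rule} satisfies

$(a)$ $\E\widehat{\bbeta}_n=\bbeta,$ ${\rm Cov}(\widehat{\bbeta}_n)=n^{-2}\E{\bf V}_n,$ and $\widehat{\bbeta}_n\to\bbeta$ a.s., as $n\to\infty;$

$(b)$ there is a random variable $\Lambda_n\ge0,$ with $\E\Lambda_n\le C\nu n^{3/4},$ such that
$${\bf u}^T{\bf V}_n{\bf u}\le\sum_{i=1}^nq_i({\bf u})+\Lambda_n\|{\bf u}\|^2\quad\mbox{for all }{\bf u}\in\mathbb{R}^p.$$
The constant $C$ depends only on $p.$
\end{theorem}

{\bf Proof.} By the Gauss-Markov theorem,
\begin{equation}
{\bf u}^T\bPsi_i{\bf u}=\min\{{\bf w}^T\cR_i{\bf w}\ |\ {\bf X}_i^T{\bf w}={\bf u}\}\le q_i({\bf u}),\label{GM}
\end{equation}
so $\E(\tr\bPsi_i)^2\le\nu^2.$ Put ${\bf S}_i={\bf W}_i^T\bar{\bf R}_i{\bf W}_i.$ The derivative of ${\bf R}\mapsto({\bf X}_i^T{\bf R}^{-1}{\bf X}_i)^{-1}$ at $\cR_i,$ in the direction $\bar{\bf R}_i-\cR_i,$ is ${\bf W}_i^T(\bar{\bf R}_i-\cR_i){\bf W}_i={\bf S}_i-\bPsi_i.$ Since $\cC$ is convex, \eqref{rule} implies
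$$\tr[({\bf L}_{i-1}+i^{-1/4}{\bf I})({\bf S}_i-\bPsi_i)]\le0.$$
As ${\bf 0}\le{\bf L}_{i-1}\le{\bf I},$ we obtain
\begin{equation}
\tr{\bf S}_i\le2i^{1/4}\tr\bPsi_i,\qquad\tr[{\bf L}_{i-1}({\bf S}_i-\bPsi_i)]\le i^{-1/4}\tr\bPsi_i.\label{two}
\end{equation}

Let ${\bf d}_i={\bf W}_i^T\be_i,$ so that $\widehat{\bbeta}_n-\bbeta=n^{-1}\sum_{i\le n}{\bf d}_i.$ Given $\cF_{i-1},$ the vector ${\bf d}_i$ is $N_p({\bf 0},{\bf S}_i).$ Hence
\begin{equation}
\E\|{\bf d}_i\|^4\le3\E(\tr{\bf S}_i)^2\le12\nu^2i^{1/2}.\label{four}
\end{equation}
The ${\bf d}_i$ are therefore martingale differences with $\sum_ii^{-2}\E\|{\bf d}_i\|^2<\infty.$ Part $(a)$ follows from their orthogonality and the martingale strong law.

For $(b),$ let ${\bf r}_i=\widehat{\bbeta}_{i-1}-\bbeta,$ $i\ge2.$ Burkholder's inequality (Theorem 2.10 of \cite{hall-heyde80}), Minkowski's inequality and \eqref{four} give
$$(\E\|{\bf r}_i\|^4)^{1/2}\le Ci^{-2}\sum_{l<i}(\E\|{\bf d}_l\|^4)^{1/2}\le C\nu i^{-3/4}.$$
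Since $\bTheta_i=({\bf d}_i-{\bf r}_i)({\bf d}_i-{\bf r}_i)^T-\bPsi_i,$ we have
\begin{equation}
\E(\bTheta_i|\cF_{i-1})={\bf S}_i-\bPsi_i+{\bf r}_i{\bf r}_i^T,\qquad\E\|\bTheta_i\|_F^2\le C\nu^2i^{1/2}.\label{theta}
\end{equation}
The quantity $\|\bDelta_i^+\|_F$ is the distance from $\bDelta_i$ to the cone of negative semidefinite matrices, and this cone contains $\bDelta_{i-1}-\bDelta_{i-1}^+.$ Thus $\|\bDelta_i^+\|_F\le\|\bDelta_{i-1}^++\bTheta_i\|_F.$ Put $z_i=(\E\|\bDelta_i^+\|_F^2)^{1/2}.$ Squaring and using \eqref{two} and \eqref{theta},
\begin{eqnarray*}
z_i^2&\le&z_{i-1}^2+2\E\left[\|\bDelta_{i-1}^+\|_F\,(i^{-1/4}\tr\bPsi_i+\|{\bf r}_i\|^2)\right]+C\nu^2i^{1/2}\\
&\le&z_{i-1}^2+C\nu i^{-1/4}z_{i-1}+C\nu^2i^{1/2}.
\end{eqnarray*}
After summation, $z=\max_{i\le n}z_i$ satisfies $z^2\le C\nu n^{3/4}z+C\nu^2n^{3/2},$ and so $z\le C\nu n^{3/4}.$

Finally, the martingale ${\bf N}_n=\sum_{i=2}^n[\bTheta_i-\E(\bTheta_i|\cF_{i-1})]$ satisfies $\E\|{\bf N}_n\|_F^2\le C\nu^2n^{3/2},$ and the first part of \eqref{theta} gives
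$${\bf V}_n\le{\bf S}_1+\sum_{i=2}^n\bPsi_i+\bDelta_n-{\bf N}_n.$$
By \eqref{GM}, part $(b)$ holds with $\Lambda_n=\tr{\bf S}_1+\|\bDelta_n^+\|_F+\|{\bf N}_n\|_F.$ \hfill$\Box$

\vspace{2mm}

The next example shows that a constant working correlation need not achieve this bound, even if the design is constant.

\begin{example}
{\rm Let $m=3,$ $p=2$ and let every ${\bf X}_i$ have rows ${\bf u}_1^T=(1,0),$ ${\bf u}_2^T=(0,1)$ and ${\bf u}_3^T=(-1,-1).$ Since $q_i({\bf u}_j)\le Q({\bf e}_j)=1,$ Theorem \ref{general} gives $n{\rm Var}({\bf u}_j^T\widehat{\bbeta}_n)\le1+O(n^{-1/4})$ for $j=1,2,3.$

A constant matrix ${\bf W}$ with ${\bf X}_i^T{\bf W}={\bf I}$ satisfies ${\bf W}{\bf u}_j={\bf e}_j-a_j(1,1,1)^T,$ where $a_1+a_2+a_3=1.$ For some $j$ we have $a_j\ge1/3,$ and then
$$Q({\bf W}{\bf u}_j)\ge\frac23c+\frac{16}9(1-c).$$
This worst-case variance exceeds 1 whenever $c<0.7.$}
\end{example}

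\section{Optimal estimating equations for large clusters}
\label{optimal}

We now return to Example \ref{AR}. Fix $c_0\in(0,1),$ and let $c\in[c_0,1)$ and $m\ge p+16.$ From here on, $C$ denotes a constant which depends only on $p,$ $\cT$ and $c_0.$ In particular, $c$ may vary with $m$ and $n.$ Let $t$ and $\kappa$ be given by \eqref{kappa}, and write $\psi=\psi_t.$

\begin{lemma}\label{kap}
We have
\begin{equation}
\kappa=m\E[\xi\psi(\xi)]=st^2+m\E\psi(\xi)^2=\min_{a\ge0}\{sa^2+m\E\psi_a(\xi)^2\}.\label{ids}
\end{equation}
If $m/s\to\infty,$ then $\kappa\sim2s\log(m/s).$ Furthermore, $\kappa/m\to1$ if and only if $m/s\to0.$
\end{lemma}

{\bf Proof.} Integration by parts gives $\E[\xi\psi(\xi)]=P(|\xi|>t).$ The second identity follows from $\xi\psi(\xi)=t|\psi(\xi)|+\psi(\xi)^2$ and $m\E|\psi(\xi)|=st.$ The function of $a$ in \eqref{ids} is convex, and its derivative vanishes at $t.$

The root $t$ is a continuous increasing function of $m/s,$ with range $(0,\infty),$ which proves the last assertion. As $t\to\infty,$
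$$\E(|\xi|-t)_+\sim t^{-1}P(|\xi|>t)\sim(2/\pi)^{1/2}t^{-2}e^{-t^2/2}.$$
Together with \eqref{kappa}, this gives $\kappa\sim st^2$ and $t^2\sim2\log(m/s).$ \hfill$\Box$

\vspace{2mm}

By \eqref{ids}, $\kappa$ increases with $s$ and $m.$ It is therefore bounded away from zero and tends to infinity with $m,$ uniformly in $c\ge c_0.$ A similar minimization, with $s$ as the number of nonzero means, arises in soft thresholding of a sparse normal vector \cite{donoho-johnstone94}.

The next result shows that no correlation process can make the future covariates much less informative than their independent component alone would be. Its proof is in the Appendix.

\begin{prop}\label{design}
In Example \ref{AR}, ${\bf X}_i$ has rank $p$ a.s. for every $i\ge1,$ and, for $\|{\bf u}\|=1,$
$$\E\left[\kappa q_i({\bf u})-{\bf u}^T\bGamma_i^{-1}{\bf u}\right]_+^2\le C/\kappa.$$
\end{prop}

For an interior point $\bbeta_0$ of $\cT,$ let $B_r=\{\bbeta\ |\ \|\bbeta-\bbeta_0\|\le r\}\subset\cT.$ The local minimax risk is
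$$\mathcal{M}({\bf u},r)=\inf_T\ \sup_{\bbeta\in B_r}\ \sup_{P\in\cP_{\bbeta}}\E_P(T-{\bf u}^T\bbeta)^2,$$
where $T$ ranges over all measurable functions of the data.

\begin{theorem}\label{main}
Consider the autoregressive cluster under $(G)$ and $(H_c),$ with $n\ge1.$

$(a)$ For every $\bbeta\in\cT$ and $P\in\cP_{\bbeta},$ the estimator $\widehat{\bbeta}_n$ is unbiased and
$${\rm Cov}(\widehat{\bbeta}_n)\le\frac{1+C(\kappa^{-1/2}+n^{-1/4})}{n\kappa}\,\bGamma(\bbeta)^{-1}.$$

$(b)$ For every ${\bf u}\ne{\bf 0},$
$$\mathcal{M}({\bf u},r)\ge\frac{{\bf u}^T\bGamma(\bbeta_0)^{-1}{\bf u}}{n\kappa}\left[1+C\Big(\kappa^{-1/2}+\frac1n+r+\frac1{n\kappa r^2}\Big)\right]^{-1}.$$

\noindent Consequently, if $n\to\infty,$ $m\to\infty,$ $r\to0$ and $n\kappa r^2\to\infty,$ then
$$n\kappa\,\mathcal{M}({\bf u},r)\longrightarrow{\bf u}^T\bGamma(\bbeta_0)^{-1}{\bf u},$$
and ${\bf u}^T\widehat{\bbeta}_n$ attains this limit for every ${\bf u}.$
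\end{theorem}

{\bf Proof.} We may assume that $\|{\bf u}\|=1.$ Proposition \ref{design} and \eqref{stable} show that $(D)$ holds, with $\nu\le C/\kappa,$ and that $\sum_{i=1}^n{\bf u}^T\bGamma_i^{-1}{\bf u}\le n{\bf u}^T\bGamma^{-1}{\bf u}+C.$ Theorem \ref{general}$(b)$ and Proposition \ref{design} then give
\begin{equation}
\E\left[\frac\kappa n{\bf u}^T{\bf V}_n{\bf u}-{\bf u}^T\bGamma^{-1}{\bf u}\right]_+\le C(\kappa^{-1/2}+n^{-1/4}).\label{Vn}
\end{equation}
Since ${\bf u}^T\bGamma^{-1}{\bf u}\ge C^{-1},$ part $(a)$ follows from Theorem \ref{general}$(a).$

To prove $(b),$ put $\omega^2={\bf u}^T\bGamma(\bbeta_0)^{-1}{\bf u}$ and ${\bf v}=\omega^{-2}\bGamma(\bbeta_0)^{-1}{\bf u}.$ Then ${\bf u}^T{\bf v}=1,$ ${\bf v}^T\bGamma(\bbeta_0){\bf v}=\omega^{-2}$ and $\|{\bf v}\|\le C.$ Consider the submodel
$$\bbeta=\bbeta_0+\theta{\bf v},\quad|\theta|\le\theta_1:=r/\|{\bf v}\|,\qquad\bar{\bf R}_i={\bf R}({\bf X}_i{\bf v}).$$
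Here $\bar{\bf R}_i$ is a function of the past observations which does not involve $\theta.$ The likelihood is smooth in $\theta,$ and the score is the centred martingale $\sum_i({\bf X}_i{\bf v})^T\bar{\bf R}_i^{-1}\be_i.$ By Lemma \ref{static}$(a),$ the Fisher information is
$$\mathcal{I}(\theta)=\sum_{i=1-p}^n\E_\theta J({\bf X}_i{\bf v}).$$

Let ${\bf h}_i$ and ${\bf h}_i'$ be the vectors of Lemma \ref{static} for ${\bf x}={\bf X}_i{\bf v}.$ The submodel can be realized by taking
$$\be_i=\sqrt c\,\bxi_i+\sqrt{1-c}\,\bet_i,\qquad\bet_i=f_i{\bf h}_i+f_i'{\bf h}_i',$$
where all $\xi_{ij},$ $f_i$ and $f_i'$ are independent standard normal variables. As $h_{ij}^2+h_{ij}'^2=1,$ we have $\|\bet_i\|_\infty^2\le f_i^2+f_i'^2.$ By \eqref{MA},
$${\bf X}_i{\bf v}=\sqrt c\,{\bf z}+\sqrt{1-c}\sum_k({\bf b}_k^T{\bf v})\bet_{i-k},\qquad{\bf z}\sim N_m({\bf 0},({\bf v}^T\bGamma_i{\bf v}){\bf I}).$$
Lemma \ref{static}$(c)$ and \eqref{ids} give $\E J(\sqrt c\,{\bf z})\le\kappa{\bf v}^T\bGamma_i{\bf v}$ and $\E J(\sqrt{1-c}\,\bet_l)\le2.$ Since $J^{1/2}$ is a norm, Minkowski's inequality yields
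$$[\E_\theta J({\bf X}_i{\bf v})]^{1/2}\le[\kappa{\bf v}^T\bGamma(\bbeta){\bf v}]^{1/2}+\sqrt2\sum_{k\ge1}|{\bf b}_k^T{\bf v}|.$$
Using \eqref{stable} and $\|\bGamma(\bbeta)-\bGamma(\bbeta_0)\|\le Cr,$ we obtain
\begin{equation}
\sup_{|\theta|\le\theta_1}\mathcal{I}(\theta)\le n\kappa\omega^{-2}\,[1+C(\kappa^{-1/2}+n^{-1}+r)].\label{fisher}
\end{equation}
The van Trees inequality \cite{gill-levit95}, with prior density $\theta_1^{-1}\cos^2(\pi\theta/(2\theta_1))$ on $[-\theta_1,\theta_1],$ states that every estimator $T'$ of $\theta$ satisfies
$$\sup_{|\theta|\le\theta_1}\E_\theta(T'-\theta)^2\ge\Big[\sup_{|\theta|\le\theta_1}\mathcal{I}(\theta)+\pi^2/\theta_1^2\Big]^{-1}.$$
Taking $T'=T-{\bf u}^T\bbeta_0$ and using \eqref{fisher} proves $(b).$ The last assertion follows from $(a),$ $(b)$ and the continuity of $\bGamma.$ \hfill$\Box$

\begin{remark}
{\rm The proof of $(b)$ uses a single, known rule for generating $\bar{\bf R}_i.$ The lower bound therefore applies also to the quasi-score estimator computed with the true correlations. To first order, knowing the correlation does not improve the worst case. Part $(a)$ shows, in addition, that $\widehat{\bbeta}_n$ is consistent as $m\to\infty$ with $n$ fixed. This is impossible for $c=0,$ since the units may then coincide.}
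\end{remark}

\begin{remark}
{\rm Theorem \ref{general} uses normality only through the fourth moment bound \eqref{four}, but the value of $\kappa$ relies on $(G).$ The estimator uses the constant $c,$ and the two bounds match only as $m$ and $n$ both increase. The least favourable correlation depends on the past responses, as $(H_c)$ permits; we make no claim about the minimax risk over non-random correlation sequences.}
\end{remark}

The normalized matrix ${\bf V}_n$ need not converge, so we do not assert a normal limit. Conservative intervals are nevertheless available. Let $\Phi$ denote the standard normal distribution function.

\begin{corollary}
Let ${\bf u}\ne{\bf 0},$ $z>0$ and $\omega^2={\bf u}^T\bGamma(\bbeta)^{-1}{\bf u}.$ As $n,m\to\infty,$ uniformly in $\bbeta\in\cT$ and $P\in\cP_{\bbeta},$
$$P\left(|{\bf u}^T(\widehat{\bbeta}_n-\bbeta)|>\frac{z\omega}{\sqrt{n\kappa}}\right)\le4[1-\Phi(z)]+o(1).$$
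\end{corollary}

{\bf Proof.} Fix $\delta>0$ and put $\bar v=(1+\delta)n\omega^2/\kappa.$ Let $G$ be the sum of ${\bf u}^T{\bf d}_i$ over those $i\le n$ for which ${\bf u}^T{\bf V}_i{\bf u}\le\bar v,$ and let $U\le\bar v$ be the sum of their conditional variances. By \eqref{Vn}, $G=n{\bf u}^T(\widehat{\bbeta}_n-\bbeta)$ with probability tending to one, uniformly.

Since ${\bf V}_i$ is $\cF_{i-1}$-measurable, successive conditioning gives $\E\exp({\rm i}\lambda G+\lambda^2U/2)=1$ for real $\lambda.$ Hence $G+(\bar v-U)^{1/2}\xi$ is $N(0,\bar v),$ where $\xi$ is an independent standard normal variable. Given $(G,U),$ adding the second term does not decrease the absolute value, with probability at least $1/2.$ Thus $P(|G|>x)\le4[1-\Phi(x/\sqrt{\bar v})].$ Take $x=z\omega\sqrt{n/\kappa}$ and let $\delta\to0.$ \hfill$\Box$

\vspace{2mm}

In particular, $z=2.25$ gives asymptotic coverage of at least $95\%.$ By Theorem \ref{main}$(a),$ $\omega$ may be evaluated at a point of $\cT$ nearest to $\widehat{\bbeta}_n.$

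\section{Comparison with the usual working correlations}
\label{compare}

The logarithmic gain is lost if the working correlation converges to a constant matrix. One correlation process shows this for all such choices.

\begin{prop}\label{usual}
In Example \ref{AR}, let $p=1,$ fix any $m\ge1,$ and let
$$\bar{\bf R}_i=c{\bf I}+(1-c)\bsig({\bf y}_{i-1})\bsig({\bf y}_{i-1})^T,$$
where $\bsig({\bf y})\in\{-1,1\}^m$ holds the signs of ${\bf y}.$ Suppose that the predictable, positive definite matrices $\cR_i$ converge a.s. to a non-random positive definite matrix. Let $\widetilde\beta_n$ solve
$$\sum_{i=1}^n{\bf y}_{i-1}^T\cR_i^{-1}({\bf y}_i-\widetilde\beta_n{\bf y}_{i-1})=0.$$
Then $\sqrt n(\widetilde\beta_n-\beta)$ has a centred normal limit, whose variance is at least $2(1-c)/(\pi\Gamma),$ where $\Gamma=(1-\beta^2)^{-1}.$
\end{prop}

{\bf Proof.} The Markov chain $\{{\bf y}_i\}$ has a transition density which is bounded away from zero on compact sets, and $\E(\|{\bf y}_i\|^2|{\bf y}_{i-1})=\beta^2\|{\bf y}_{i-1}\|^2+m.$ It is therefore positive Harris recurrent, and the strong law holds for functions integrable under its unique invariant law (Theorems 11.3.4 and 17.1.7 of \cite{meyn-tweedie93}). Let ${\bf y}$ have this law, which has a density and $N(0,\Gamma)$ marginals. Outside a Lebesgue null set, the transition kernel commutes with a change of sign of any coordinate. By uniqueness, the law of ${\bf y}$ is invariant under these changes, and so
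$$\E({\bf y}{\bf y}^T)=\Gamma{\bf I},\qquad\E[{\bf y}\bsig({\bf y})^T]=(2\Gamma/\pi)^{1/2}{\bf I}.$$

Let ${\bf K}=\lim\cR_i^{-1}.$ We may replace $\cR_i^{-1}$ by ${\bf K}$ whenever $\|\cR_i^{-1}-{\bf K}\|>1,$ since this a.s. changes only finitely many terms. Then $n^{-1}\sum_i{\bf y}_{i-1}^T\cR_i^{-1}{\bf y}_{i-1}\to\Gamma\tr{\bf K}$ a.s. The predictable variation of $n^{-1/2}\sum_i{\bf y}_{i-1}^T\cR_i^{-1}\be_i$ converges a.s. to
$$c\E\|{\bf K}{\bf y}\|^2+(1-c)\E[\bsig({\bf y})^T{\bf K}{\bf y}]^2\ge(1-c)\frac{2\Gamma}\pi(\tr{\bf K})^2,$$
where we used Jensen's inequality. The variables ${\bf y}_{i-1}^T\cR_i^{-1}\be_i$ have bounded fourth moments, so the martingale central limit theorem (Corollary 3.1 of \cite{hall-heyde80}) applies. Dividing the limiting variance by $(\Gamma\tr{\bf K})^2$ completes the proof. \hfill$\Box$

\vspace{2mm}

Such estimators guarantee the accuracy of at most $\pi/[2(1-c)]$ independent units, whatever the value of $m.$ They include working independence and any fixed exchangeable or autoregressive pattern. They also include the two-step estimator of \cite{DSK}, with its first few singular working matrices replaced by ${\bf I}.$ Indeed, by the strong law and the sign symmetry above, its sample covariance of the residuals converges to ${\bf I}.$ That estimator remains preferable to $\widehat{\bbeta}_n$ when the correlation is known to be constant and $n$ is large relative to $m.$

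Table \ref{tab} lists some values of \eqref{kappa}. They describe the leading term in Theorem \ref{main} and are not simulated risks.

\begin{table}[h!]
\caption{Rounded values of $\kappa,$ and the bound for convergent working correlations\label{tab}}
\centering
\begin{tabular}{c r r r r}
\hline\hline
$c$&$m=10^2$&$m=10^4$&$m=10^6$&$\pi/[2(1-c)]$\\
\hline
$0.5$&$5.1$&$12$&$20$&$3.1$\\
$0.9$&$22.5$&$78$&$145$&$15.7$\\
$0.99$&$66$&$510$&$1200$&$157$\\
\hline
\end{tabular}
\end{table}

\section{Appendix}

We write $U=O_L(a)$ if $(\E\|U\|^\ell)^{1/\ell}\le C_\ell\,a$ for every $\ell\ge2,$ where $C_\ell$ depends only on $\ell,$ $p,$ $\cT$ and $c_0.$

\subsection{Auxiliary results}

\begin{lemma}\label{split}
Under $(G)$ and $(H_c),$ on an extension of the probability space,
$$\be_i=\sqrt c\,\bxi_i+\sqrt{1-c}\,\bet_i,$$
where the $\xi_{ij}$ are independent standard normal variables, and each single $\eta_{ij}$ is standard normal and independent of the whole sequence $\{\bxi_l\}.$
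\end{lemma}

{\bf Proof.} Take independent $N_m({\bf 0},{\bf I})$ vectors $\boldsymbol{\zeta}_i,$ independent of all the $\cF_l,$ and put
$$\bxi_i=\sqrt c\,\bar{\bf R}_i^{-1}\be_i+({\bf I}-c\bar{\bf R}_i^{-1})^{1/2}\boldsymbol{\zeta}_i,\qquad\bet_i=\frac{\be_i-\sqrt c\,\bxi_i}{\sqrt{1-c}}.$$
Let $\mathcal{G}_i$ be generated by $\cF_i$ and $\{\boldsymbol{\zeta}_l\}_{l\le i}.$ Given $\mathcal{G}_{i-1},$ the pair $(\bxi_i,\be_i)$ is centred normal, with ${\rm Cov}(\bxi_i)={\bf I}$ and ${\rm Cov}(\bxi_i,\be_i)=\sqrt c\,{\bf I}.$ Hence $\bet_i$ is conditionally independent of $\bxi_i,$ and its conditional covariance $(\bar{\bf R}_i-c{\bf I})/(1-c)$ has unit diagonal.

For fixed $i$ and $j,$ it follows that $(\bxi_i,\eta_{ij})$ is $N_{m+1}({\bf 0},{\bf I})$ and independent of $\mathcal{G}_{i-1}.$ Also, every $\bxi_l$ is independent of $\mathcal{G}_{l-1}.$ Thus the terms of the sequence $\ldots,\bxi_{i-1},(\bxi_i,\eta_{ij}),\bxi_{i+1},\ldots$ are independent. \hfill$\Box$

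\vspace{2mm}

The vector $\bet_i$ as a whole may depend on the earlier $\bxi_l.$ However, if ${\bf a}\in\mathbb{R}^m$ is any function of the sequence $\{\bxi_l\},$ the conditional Minkowski inequality gives
\begin{equation}
\E|{\bf a}^T\bet_i|^\ell\le\E|\xi|^\ell\,\E\|{\bf a}\|_1^\ell.\label{mink}
\end{equation}

\begin{lemma}\label{sums}
Let ${\bf z}$ and ${\bf z}'$ be independent $N_m({\bf 0},{\bf I})$ vectors and let ${\bf a}=\psi({\bf z}).$ Then each of
$$\frac{{\bf z}^T{\bf a}}\kappa-1,\qquad\frac{{\bf z}'^T{\bf a}}\kappa,\qquad\frac{\|{\bf a}\|_1}{st}-1,\qquad\frac{Q({\bf a})}{c\kappa}-1$$
is $O_L(\kappa^{-1/2}).$
\end{lemma}

{\bf Proof.} Put $\alpha=1/(1+t).$ Given $|\xi|>t,$ the variable $(1+t)|\psi(\xi)|$ has density proportional to $\exp[-(1-\alpha)x-\alpha^2x^2/2]$ on $x>0.$ This function lies between $e^{-x-x^2/2}$ and $e^{-x/2}+e^{-x^2/8}.$ Each positive moment of the variable is therefore bounded above and away from zero, uniformly in $t.$

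Consequently, each of $\|{\bf a}\|_1,$ $\|{\bf a}\|^2$ and ${\bf z}^T{\bf a}=t\|{\bf a}\|_1+\|{\bf a}\|^2,$ divided by its mean, has the form $\kappa^{-1}\sum_jU_j,$ where the $U_j$ are independent and $\E|U_j|^\ell\le C_\ell P(|\xi|>t)=C_\ell\kappa/m.$ The same holds for the centred variable ${\bf z}'^T{\bf a}/\kappa.$ Rosenthal's inequality (Theorem 2.12 of \cite{hall-heyde80}) gives
$$\E\Big|\sum_j(U_j-\E U_j)\Big|^\ell\le C_\ell(\kappa^{\ell/2}+\kappa)\le C_\ell'\kappa^{\ell/2}.$$
The first three assertions follow, since $\E({\bf z}^T{\bf a})=\kappa$ and $\E\|{\bf a}\|_1=st.$ The fourth follows from the bounds for $\|{\bf a}\|^2$ and $\|{\bf a}\|_1,$ because \eqref{ids} gives
$$c\E\|{\bf a}\|^2+(1-c)(\E\|{\bf a}\|_1)^2=c[m\E\psi(\xi)^2+st^2]=c\kappa.$$
\hfill$\Box$

\subsection{Proof of Proposition \ref{design}}

We first prove the rank assertion and the crude bound
\begin{equation}
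\E q_i({\bf u})^4\le C.\label{crude}
\end{equation}
Let ${\bf X}'$ consist of the first $p+16$ rows of ${\bf X}_i$ and let $d=\det({\bf X}'^T{\bf X}').$ Order the columns of ${\bf X}'$ by time. Then $d$ is the product of the squared distances from each column to the span of the earlier ones. Given the past, each column is normal with covariance at least $c{\bf I},$ and that span has codimension at least 17. A shift does not increase the standard normal measure of a centred ball, so each squared distance is, conditionally, stochastically at least as large as $c\chi^2_{17}.$ Since $\E(\chi_{17}^2)^{-8}<\infty,$ successive conditioning gives $d>0$ a.s. and $\E d^{-8}\le C.$

Using least squares weights on these $p+16$ units, and $Q({\bf w})\le\|{\bf w}\|_1^2,$ we have
$$q_i({\bf u})\le(p+16)\,{\bf u}^T({\bf X}'^T{\bf X}')^{-1}{\bf u}\le(p+16)\|{\bf X}'\|^{2(p-1)}d^{-1}.$$
The entries of ${\bf X}'$ are centred normal with bounded variances, so \eqref{crude} follows from the Cauchy-Schwarz inequality.

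We now construct better weights. They depend on the unobserved $\bxi_l,$ which is harmless, as they serve only to bound the minimum $q_i({\bf u}).$ Put $\omega_i^2={\bf u}^T\bGamma_i^{-1}{\bf u}\le C.$ Choose ${\bf B}=\bGamma_i^{-1/2}{\bf O},$ with ${\bf O}$ orthogonal, such that ${\bf B}^T{\bf u}=\omega_i{\bf e}_1.$ By \eqref{MA} and Lemma \ref{split},
$${\bf X}_i{\bf B}=\sqrt c\,{\bf Z}+\sqrt{1-c}\,{\bf Y},\quad{\bf Z}=\sum_k\bxi_{i-k}{\bf b}_k^T{\bf B},\quad{\bf Y}=\sum_k\bet_{i-k}{\bf b}_k^T{\bf B}.$$
Since ${\bf B}^T\bGamma_i{\bf B}={\bf I},$ the entries of ${\bf Z}$ are independent standard normal variables. Let ${\bf A}=\psi({\bf Z}),$ with columns ${\bf a}_1,\ldots,{\bf a}_p,$ and
$${\bf D}=\frac{{\bf B}^T{\bf X}_i^T{\bf A}}{\sqrt c\,\kappa}=\frac{{\bf Z}^T{\bf A}}\kappa+\frac{{\bf Y}^T{\bf A}}{\sqrt s\,\kappa}.$$
By Lemma \ref{sums}, the first term is ${\bf I}+O_L(\kappa^{-1/2}).$ By \eqref{mink}, \eqref{stable} and Lemma \ref{sums}, ${\bf Y}^T{\bf A}=O_L(st).$ As $st^2\le\kappa,$ the second term is $O_L(\kappa^{-1/2}).$ Hence
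\begin{equation}
{\bf D}-{\bf I}=O_L(\kappa^{-1/2}).\label{DI}
\end{equation}

On the event $\mathcal{E}=\{\|{\bf D}-{\bf I}\|\le1/2\},$ let
$${\bf w}=\frac{\omega_i}{\sqrt c\,\kappa}{\bf A}{\bf D}^{-1}{\bf e}_1.$$
Then ${\bf B}^T{\bf X}_i^T{\bf w}=\omega_i{\bf e}_1,$ that is, ${\bf X}_i^T{\bf w}={\bf u}.$ Moreover, $\|{\bf D}^{-1}{\bf e}_1\|_1\le1+2\sqrt p\,\|{\bf D}-{\bf I}\|.$ The triangle inequality for $Q^{1/2}$ shows that, on $\mathcal{E},$
$$\kappa q_i({\bf u})\le\kappa Q({\bf w})\le\omega_i^2\,(1+2\sqrt p\,\|{\bf D}-{\bf I}\|)^2\max_{l\le p}\frac{Q({\bf a}_l)}{c\kappa}.$$
By \eqref{DI} and Lemma \ref{sums}, the right-hand side is $\omega_i^2+O_L(\kappa^{-1/2}).$ Therefore,
$$\E\left\{[\kappa q_i({\bf u})-\omega_i^2]_+^2\,1_{\mathcal{E}}\right\}\le C/\kappa.$$

Finally, \eqref{DI} with $\ell=12$ gives $P(\mathcal{E}^c)\le C\kappa^{-6}.$ By \eqref{crude},
$$\E[\kappa^2q_i({\bf u})^21_{\mathcal{E}^c}]\le\kappa^2[\E q_i({\bf u})^4]^{1/2}P(\mathcal{E}^c)^{1/2}\le C/\kappa.$$
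Adding the two bounds completes the proof. \hfill$\Box$

\end{document}
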